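# Worst-Case Behavior of Long-Step Algorithms for Linear Programming with a Gaussian or Connected Constraint Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract:** The long-step algorithms of Mizuno, Todd and Ye divide the duality gap by $2^L$ in $O(nL)$ iterations. They are anticipated to need only $O(\log(n)L)$, because their second order term is small for a random subspace. We ask how much of this gain is due to the constraint matrix alone. Let the matrix be $m\times n$ and Gaussian, with $\bar m=\min\{m,n-m\}\ge\log^4n$, and let $1\le L\le\bar m/\log^3n$. We show that, with probability tending to 1, one can then choose a real right-hand side, a real cost vector and a central starting point for which the algorithms take $\Theta(nL)$ iterations. For fixed centering and neighborhood parameters, the lower bound holds for all nonnegative step sizes that keep the iterates in the wide neighborhood. We also show that every connected matrix admits data on which the longest-step algorithm needs $\Omega(\sqrt n)$ iterations to halve the gap.

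**Key words:** linear programming, long-step algorithms, lower bounds, random subspaces.

## 1 Introduction

Let $A$ be a real $m\times n$ matrix of rank $m$. We study the pair of problems

$$\text{(P)}\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad \text{(D)}\quad\max\{b^Ty: A^Ty+s=c,\ s\ge0\}.$$

Let $\mathcal F^0$ be the set of feasible pairs $(x,s)>0$. For such a pair put $w_j=x_js_j$ and $\mu=x^Ts/n$. The central path consists of the pairs with all $w_j=\mu$. For $\beta\in(0,1)$ it has the neighborhoods

$$\mathcal N_\infty(\beta)=\{(x,s)\in\mathcal F^0:|w_j-\mu|\le\beta\mu\ \text{for all }j\},$$
$$\mathcal N^-_\infty(\beta)=\{(x,s)\in\mathcal F^0:w_j\ge(1-\beta)\mu\ \text{for all }j\}.$$

Building on Kojima, Mizuno and Yoshise [7], Mizuno, Todd and Ye [8] analyzed algorithms that take long steps in these sets. They proved a worst-case bound of $O(nL)$ iterations. They also obtained an anticipated bound of $O(\log(n)L)$ by treating a certain subspace as random at each iteration. Their example of a random subspace is the null space of a Gaussian matrix. In this paper the data are real, and $L$ is the required number of halvings of the gap rather than an input size.

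The subspace in question is the null space of $A$ rescaled by the current iterate, and the scaling depends on $b$ and $c$. This suggests fixing $A$ and asking for the worst case over $b$ and $c$. Which matrices guarantee something like the anticipated behavior? In particular, can $n$ scale factors undo the randomness of $mn$ Gaussian entries?

We show that they can. Suppose that $\bar m=\min\{m,n-m\}\ge\log^4n$ and $1\le L\le\bar m/\log^3n$. Then a Gaussian matrix attains the worst-case order $nL$ with probability tending to 1, for suitable $b$ and $c$ and a start on the central path (Theorem 6).

We also consider arbitrary connected matrices, that is, those for which (P) does not split into independent problems. For each of them, the longest-step algorithm can be forced to spend $\Omega(\sqrt n)$ iterations on one halving of the gap (Theorem 9). For the $\mathcal N_\infty(\beta)$ algorithm of [8], the exponent $1/2$ in this statement cannot be increased (Theorem 11).

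The earlier lower bounds closest to ours use matrices built for the purpose. Todd and Ye [9] proved that a class of long-step primal-dual algorithms can need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. Deza, Nematollahi and Terlaky [5] obtained $\sqrt n$, up to logarithmic factors, from Klee–Minty cubes with repeated constraints. Allamigeon, Benchimol, Gaubert and Joswig [1] obtained exponentially many iterations with exponentially large $L$. Among upper bounds, those of Ye [11] and Anstreicher, Ji, Potra and Ye [2] concern random models that generate $b$ and $c$ as well as $A$. Vavasis and Ye [10] gave a different algorithm whose iteration bound depends on $A$ alone.

We borrow three ideas. The slow program of Section 3 uses a hyperbolic version of the folding construction of Ben-Tal and Nemirovski [3], together with a repeated constraint as in [5]. Folding leaves only $O(\log n)$ columns that need a special form. In Section 4 we find such columns, approximately, in a minor of a Gaussian matrix. The second moment argument there resembles the one used for number partitioning by Karmarkar, Karp, Lueker and Odlyzko [6].

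## 2 Long-step algorithms and scalings

Fix $\beta,\gamma\in(0,1)$. Throughout, $n$ is sufficiently large. Implied constants depend at most on $\beta$ and $\gamma$, and $o(1)$ terms are uniform in all other quantities. We write $e$ for the vector of ones, $e_j$ for the unit vectors, $X=\mathrm{diag}(x)$ and $S=\mathrm{diag}(s)$.

The search direction at $(x,s)\in\mathcal F^0$ solves

$$S\Delta x+X\Delta s=\gamma\mu e-Xs,\qquad A\Delta x=0,\qquad A^T\Delta y+\Delta s=0.\tag{1}$$

At the point $(x(\theta),s(\theta))=(x,s)+\theta(\Delta x,\Delta s)$ we have

$$\mu(\theta)=(1-(1-\gamma)\theta)\mu,\qquad w_j(\theta)=(1-\theta)w_j+\theta\gamma\mu+\theta^2\Delta x_j\Delta s_j.\tag{2}$$

A *run* is a sequence $(x^k,s^k)$ in $\mathcal N_\infty^-(\beta)$ in which each point is obtained from its predecessor by a step $\theta_k\ge0$ along (1). Both algorithms of [8] generate runs.

- **Algorithm 1** takes the largest step that ends in $\mathcal N$, where $\mathcal N$ is $\mathcal N_\infty(\beta)$ or $\mathcal N^-_\infty(\beta)$.
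- **Algorithm 2** takes the step that minimizes $\rho\log(x^Ts)-\sum_j\log w_j$ within $\mathcal N^-_\infty(\beta)$.

By Theorems 5, 8 and 11 of [8] and their proofs, these algorithms divide the gap of a central starting point by $2^L$ in $O(nL)$ iterations. The parameters there are $\gamma=1-\beta$ for $\mathcal N_\infty(\beta)$, $\gamma\le2(1-\beta)$ for $\mathcal N_\infty^-(\beta)$, and a specified $\rho=n+\Theta(n^2)$.

For a subspace $V$ of $\mathbb R^n$, let $\mathrm{LP}(V)$ be the program whose feasible pairs are the nonnegative $x\in e+V^\perp$ and $s\in e+V$. The pair $(e,e)$ is central and has $\mu=1$.

Suppose that $V=D\,\mathrm{row}(A)$, where $\mathrm{row}(A)$ is the row space and $D$ is positive and diagonal. The map $(x,s)\mapsto(Dx,D^{-1}s)$ takes $\mathrm{LP}(V)$ to (P) and (D) with

$$b=ADe,\qquad c=D^{-1}e.\tag{3}$$

It preserves the products $w_j$ and takes runs to runs. So it suffices to find a bad scaling $D$.

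We measure distance between subspaces by $\mathrm{dist}(V,V')=\|\Pi_V-\Pi_{V'}\|$, the spectral norm of the difference of the orthogonal projections. Put

$$\eta=(1-\gamma)/40,\qquad\theta^*=\eta\gamma(1-\beta),$$

and call a pair in $\mathcal F^0$ *balanced* if $(1-\beta)\mu\le w_j\le(1+\eta)\mu$ for all $j$.

**Lemma 1** *Let $(x,s)$ be balanced, and let $(x(\bar\theta),s(\bar\theta))\in\mathcal N_\infty^-(\beta)$. For $0\le\theta\le\min\{\bar\theta,\theta^*\}$, the pair $(x(\theta),s(\theta))$ is balanced and*

$$w_j(\theta)\le(1-\theta)w_j+\theta(1+\eta)\gamma\mu\quad\text{for all }j.\tag{4}$$

**Proof.** Positivity follows from convexity. By (2),

$$w_j(\theta)-(1-\beta)\mu(\theta)=(1-\theta)\big(w_j-(1-\beta)\mu\big)+\theta\beta\gamma\mu+\theta^2\Delta x_j\Delta s_j.\tag{5}$$

If $\Delta x_j\Delta s_j\ge0$, this is nonnegative on $[0,1]$. Otherwise it is concave in $\theta$ and nonnegative at $0$ and $\bar\theta$. This gives the lower bound on $w_j(\theta)$.

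As in Lemma 1 of [8], the first equation of (1) implies

$$\Delta x_j\Delta s_j\le\frac{(\gamma\mu-w_j)^2}{4w_j}\le\frac{\mu}{1-\beta}.$$

For $\theta\le\theta^*$ this gives (4), and (4) gives $w_j(\theta)\le(1+\eta)\mu(\theta)$. ∎

## 3 A slow linear program and its perturbations

This section is deterministic. We construct a subspace with very few nontrivial coordinates near which all runs are slow. For an index set $B$, we regard $\mathbb R^B$ as a coordinate subspace of $\mathbb R^n$.

**Theorem 2** *Let $1\le L\le n$. There are disjoint index sets $H$ and $G$ and a subspace $W\subset\mathbb R^{H\cup G}$, not depending on $\beta$ or $\gamma$, with the following properties.*

*(a) $|H|$ and $\dim W$ are $O(\log n)$, and $|G|=\lceil n/20\rceil$. The vectors of $W$ are constant on $G$, and not all of them vanish there.*

*(b) Let $V_0=W\oplus\mathbb R^B$, with $B$ disjoint from $H\cup G$. If $\mathrm{dist}(V,V_0)\le2^{-L}n^{-3}$, then every run on $\mathrm{LP}(V)$ from $(e,e)$ needs $\Omega(nL)$ iterations to reach $\mu\le2^{-L}$.*

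We first construct $W$, and then derive (b) from three lemmas. Put

$$h=100/\sqrt n,\quad\delta_i=h(3\cdot2^i-2i-3),\quad\sigma_i=\delta_1+\dots+\delta_i,\quad\lambda_i=\exp(\delta_i),$$

with $\sigma_0=0$. Then $\sigma_i=h(6\cdot2^i-i^2-4i-6)$ and

$$\delta_i-\sigma_{i-1}=hi^2.\tag{6}$$

Let $\ell$ be the least integer with $\sigma_\ell\ge L+3$. Thus $\ell=\Theta(\log n)$ and $h\ell^2=o(1)$. The set $H$ consists of $2\ell$ indices, named $i+$ and $i-$ for $1\le i\le\ell$. Let $J=H\cup G$.

Let $\mathcal S$ be the set of $s\in\mathbb R^J$ for which there are numbers $u_i,v_i$ $(0\le i\le\ell)$ such that, with $u_i'=\lambda_iu_{i-1}$ and $v_i'=v_{i-1}/\lambda_i$,

$$u_i+v_i=u_i'+v_i',\qquad s_{i+}=u_i-v_i',\qquad s_{i-}=v_i-v_i'\qquad(1\le i\le\ell),$$
$$v_\ell=1,\qquad s_j=u_0+v_0\quad(j\in G).$$

Let $\mathcal X$ be the set of $x\in\mathbb R^J$ for which there are numbers $\xi_i,\zeta_i$ such that, with $\xi_i'=\xi_{i-1}/\lambda_i$ and $\zeta_i'=\lambda_i\zeta_{i-1}$,

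$$\xi_i+\zeta_i=\xi_i'+\zeta_i',\qquad x_{i+}=\xi_i-\xi_i',\qquad x_{i-}=\zeta_i-\xi_i'\qquad(1\le i\le\ell),$$
$$\xi_\ell=1,\qquad\xi_0=\zeta_0=\sum_{j\in G}x_j.$$

Expanding the products gives

$$(\xi_iu_i+\zeta_iv_i)-(\xi_{i-1}u_{i-1}+\zeta_{i-1}v_{i-1})=x_{i+}s_{i+}+x_{i-}s_{i-}.\tag{7}$$

Hence $x^Ts=\xi_\ell u_\ell+\zeta_\ell v_\ell=u_\ell+\zeta_\ell$. The same identity, applied to differences of points, shows that the direction spaces of $\mathcal X$ and $\mathcal S$ are orthogonal.

The parameters $u_\ell,v_{\ell-1},\dots,v_0$ are free and can be recovered from $s$, so $\dim\mathcal S=\ell+1$. The set $\mathcal X$ is defined by $\ell+1$ equations on $x$. Both sets contain positive points: start from $u_0=v_0=1$ and $x_G=e$, take $u_i=v_i$ and $\xi_i=\zeta_i$ at each level, and normalize. Thus $\mathcal X$ and $\mathcal S$ are the affine spaces of a strictly feasible primal-dual pair.

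Let $(x^*,s^*)$ be its central point with gap 2. Divide each $x_j$ by $x_j^*$ and each $s_j$ by $s_j^*$. This turns $\mathcal S$ into $e+W$ and $\mathcal X$ into $e+W^\perp$ within $\mathbb R^J$, which defines $W$. Part (a) holds, since varying the free parameter $v_0$ changes $u_0+v_0$ at the rate $1-\lambda_1^{-2}\ne0$.

Let $T_i$ be the set of sums $\epsilon_1\delta_1+\dots+\epsilon_i\delta_i$ with signs $\epsilon_l=\pm1$, and let $T_0=\{0\}$. The *label* of a point of $T_\ell$ is $\epsilon_1\epsilon_2$. Define the folds $f_i(t)=|t|-\delta_i$.

**Lemma 3** *(a) A subinterval of $[-\sigma_\ell,\sigma_\ell]$ of length $a$ contains at least $(a-o(1))/(12h)$ points of $T_\ell$.*

*(b) Both labels occur among any three consecutive points of $T_\ell$.*

*(c) The fold $f_i$ maps $T_i$ to $T_{i-1}$, and $f_2\circ\dots\circ f_\ell$ maps a point with label $\epsilon$ to $\epsilon h$.*

**Proof.** By (6), the points of $T_\ell$ are distinct and are ordered lexicographically by $(\epsilon_\ell,\dots,\epsilon_1)$. Their labels therefore repeat the pattern $+,-,-,+$, which gives (b).

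Each point is within $5h\ell^2$ of the corresponding sum $3h\sum_i\epsilon_i2^i$. These sums form an arithmetic progression with difference $12h$ whose range covers $[-\sigma_\ell,\sigma_\ell]$. This gives (a).

Finally, (6) shows that $f_i(\sum_{l\le i}\epsilon_l\delta_l)=\epsilon_i\sum_{l<i}\epsilon_l\delta_l$. Since $\delta_1=h$, this gives (c). ∎

**Lemma 4** *Let $(x,s)\in\mathcal X\times\mathcal S$ be positive, with gap $g=x^Ts\in[2^{-L-2},3]$. Suppose that $x_js_j\le50g/n$ for all $j\in H$. Then $u_\ell>0$, and $t=\frac12\log u_\ell$ satisfies*

$$|t|\le\sigma_\ell,\qquad t=\tfrac12\log(g/2)+o(1).$$

*If $t$ is a point of $T_\ell$ with label $\epsilon$, then $(s_{1+}/s_{1-})^\epsilon\ge60$.*

**Proof.** Since $x_{i\pm}>0$, both $\xi_i$ and $\zeta_i$ lie in the interval $(\xi_i',\zeta_i')$, and their sum is $\xi_i'+\zeta_i'$. By induction they are positive, $\xi_i\zeta_i\ge\xi_0^2$, and $|\frac12\log(\zeta_i/\xi_i)|\le\sigma_i$. Then (6) gives $\zeta_i'/\xi_i'\ge\exp(2hi^2)$, so

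$$x_{i+}+x_{i-}=\zeta_i'-\xi_i'\ge hi^2\zeta_i'\ge hi^2\max\{\xi_i,\zeta_i\}.\tag{8}$$

Let $z=u_0+v_0>0$. We claim that

$$z\le u_i\exp(-\tau)+v_i\exp(\tau)\quad\text{for all }\tau\in T_i.\tag{9}$$

This is clear for $i=0$. Suppose it holds at level $i-1$. For $\tau\in T_{i-1}$ put $\tau'=\tau+\delta_i>0$. Then

$$z\le u_i'\exp(-\tau')+v_i'\exp(\tau')=(u_i+v_i)\exp(-\tau')+2v_i'\sinh\tau'.$$

Replacing $v_i'$ by the larger number $v_i$ or $u_i$ gives (9) for $\tau'$ or $-\tau'$. These points exhaust $T_i$.

From (7) and the hypothesis on $H$,

$$(1-o(1))g\le\xi_0z\le\xi_iu_i+\zeta_iv_i\le g.\tag{10}$$

Next we locate $t$. We have $u_\ell<g\le\exp(2\sigma_\ell)$. Suppose that $u_\ell\le\exp(-2\sigma_\ell)$. Then (9) with $\tau=-\sigma_\ell$ gives $z\le2\exp(-\sigma_\ell)$ and $u_\ell>-\exp(-2\sigma_\ell)\ge-g$. Hence $\xi_0^2\le\zeta_\ell\le2g$, and (10) yields $g\le10\exp(-2\sigma_\ell)<2^{-L-2}$, a contradiction. So $u_\ell>0$ and $|t|\le\sigma_\ell$.

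Put $\bar t_\ell=t$ and $\bar t_{i-1}=f_i(\bar t_i)$. The folds are 1-Lipschitz, so Lemma 3 shows that each $\bar t_i$ is within $o(1)$ of $T_i$. We prove by downward induction that $u_i,v_i>0$ and that $t_i=\frac12\log(u_i/v_i)$ satisfies

$$|t_i-\bar t_i|\le0.06\,h\sum_{l=i+1}^{\ell}l^{-2}\le h/10.\tag{11}$$

This holds for $i=\ell$. Assume it for some $i\ge1$. Then $t_i$ is within $o(1)$ of some $\tau\in T_i$, and (9) gives

$$z\le2\sqrt{u_iv_i}\cosh(t_i-\tau)=(2+o(1))\sqrt{u_iv_i}.$$

By (10) and $\xi_i\zeta_i\ge\xi_0^2$, the numbers $\xi_iu_i$ and $\zeta_iv_i$ have product at least $(1-o(1))g^2/4$ and sum at most $g$. Therefore

$$\xi_iu_i=(1+o(1))g/2,\qquad\zeta_iv_i=(1+o(1))g/2.\tag{12}$$

Let $\varepsilon_i=\min\{s_{i+},s_{i-}\}/\min\{u_i,v_i\}$. By (8) and (12),

$$\varepsilon_i\le\frac{100g/n}{(x_{i+}+x_{i-})\min\{u_i,v_i\}}\le\frac{100g/n}{hi^2g/3}=\frac{0.03\,h}{i^2}.\tag{13}$$

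Now $v_i'=(1-\varepsilon_i)\min\{u_i,v_i\}>0$ and $1\le u_i'/\max\{u_i,v_i\}\le1+\varepsilon_i$. Hence $u_{i-1},v_{i-1}>0$ and $|t_{i-1}-f_i(t_i)|\le2\varepsilon_i$. This completes the induction.

Taking $i=\ell$ in (12) gives the formula for $t$. If $t\in T_\ell$ has label $+1$, then $\bar t_1=h$, so $t_1\ge0.9h$. Thus $s_{1+}\ge u_1-v_1\ge1.8hv_1$, while $s_{1-}\le0.03hv_1$ by (13). The other label is symmetric. ∎

We now pass to a subspace $V$ as in Theorem 2(b). Call a pair of $\mathrm{LP}(V)$ *regular* if it is balanced and $2^{-L-1}\le\mu\le1$. Put

$$\mu_J=\frac1{|J|}\sum_{j\in J}w_j,\qquad\phi=\log(s_{1+}/s_{1-}).$$

Since $|J|\ge n/20$ and every $w_j$ is at most $(1+\eta)\mu$, a regular pair satisfies

$$\mu/2\le(1-20\eta)\mu\le\mu_J\le(1+\eta)\mu.\tag{14}$$

**Lemma 5** *There is a continuous function $t$ from the regular pairs to $[-\sigma_\ell,\sigma_\ell]$ such that $t=\frac12\log\mu_J+o(1)$. Whenever $t$ is a point of $T_\ell$ with label $\epsilon$, we have $\epsilon\phi\ge1$.*

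**Proof.** From $(x-e)^T(s-e)=0$ we get $e^Tx+e^Ts\le2n$. So $\|x-e\|$ and $\|s-e\|$ are at most $3n$, and all components of $x$ and $s$ are at least $(1-\beta)2^{-L}/(4n)$. Define

$$\tilde x=e+\Pi_{V_0^\perp}(x-e),\qquad\tilde s=e+\Pi_{V_0}(s-e).$$

These differ from $x$ and $s$ by at most $3\cdot2^{-L}n^{-2}$, hence by a factor $1+O(1/n)$ in each component.

Restrict $(\tilde x,\tilde s)$ to $J$ and multiply componentwise by $(x^*,s^*)$. The result is a positive pair in $\mathcal X\times\mathcal S$ with gap $g=(2+o(1))\mu_J$. By (14), $g\in[2^{-L-2},3]$ and each product is at most $(41+o(1))g/n$. Apply Lemma 4, and note that $u_\ell$ is an affine function of $s$. ∎

**Proof of Theorem 2(b).** Consider a continuous path of regular pairs along which $\log\mu_J$ falls by an amount $a$, where $a$ is at least a positive constant. By Lemmas 3 and 5, $t$ passes through $\Omega(\sqrt n\,a)$ consecutive points of $T_\ell$. So $\phi$ crosses the interval $[-1,1]$ at least $\Omega(\sqrt n\,a)$ times. On a line segment, however, $\phi$ is monotone, because $s_{1+}/s_{1-}$ is a ratio of positive affine functions.

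Let $K$ be the first index with $\mu^K\le2^{-L}$. We show by induction that, for $k<K$, we have $\theta_k<\theta^*$ and the $k$th segment of the run is regular.

The starting point is regular. If $(x^k,s^k)$ is regular and $k<K$, then Lemma 1 shows that the segment $0\le\theta\le\min\{\theta_k,\theta^*\}$ is regular. Suppose that $\theta_k\ge\theta^*$. By (4) and (14),

$$\mu_J(\theta^*)\le\big(1-(1-\gamma')\theta^*\big)\mu_J,\qquad\text{where }\gamma'=\frac{(1+\eta)\gamma}{1-20\eta}<1.$$

Then $\phi$ crosses $[-1,1]$ at least $\Omega(\sqrt n)$ times on one segment, which is impossible. This completes the induction.

Along the whole run $\mu_J$ falls from 1 to at most $(1+\eta)2^{-L}$. Since $\phi$ is monotone on each segment,

$$\sum_{k<K}|\phi^{k+1}-\phi^k|=\Omega(\sqrt n\,L).\tag{15}$$

We now bound this sum from above. Fix $j$, and put $a_k=x_j^{k+1}/x_j^k$ and $b_k=s_j^{k+1}/s_j^k$. By (1),

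$$a_k+b_k-2=\theta_k(\gamma\mu^k/w_j^k-1)\le\theta_k/(1-\beta)\le1.$$

Also $a_kb_k=w_j^{k+1}/w_j^k\ge(1-\beta)/4$, so $b_k\ge(1-\beta)/12$. For positive $a$ and $b$ we have $\log a\le a-1$ and $\log b\le b-1-\frac12\min\{1,b\}\log^2b$. Hence

$$\log\frac{w_j^{k+1}}{w_j^k}\le\frac{\theta_k}{1-\beta}-\frac{1-\beta}{24}\log^2b_k.$$

Sum over $k<K$. Since $\mu^K\ge2^{-L-1}$, we have $\sum_k\theta_k=O(L)$ and $\log w_j^K\ge-O(L)$. It follows that $\sum_k\log^2b_k=O(L)$, and so $\sum_k|\log b_k|=O(\sqrt{KL})$.

Applying this to $j=1+$ and $j=1-$ bounds the left side of (15) by $O(\sqrt{KL})$. Therefore $K=\Omega(nL)$. ∎

## 4 Analysis of a Gaussian matrix

We show here that a random subspace can be scaled into the set covered by Theorem 2. This yields our principal result.

**Theorem 6** *Fix $\beta,\gamma\in(0,1)$. Let $m=m(n)$ and $L=L(n)$ satisfy*

$$\bar m=\min\{m,n-m\}\ge\log^4n,\qquad1\le L\le\bar m/\log^3n.$$

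*Let $A$ be an $m\times n$ matrix with independent standard normal entries. With probability tending to 1 as $n\to\infty$, there are $b$, $c$ and a point on the central path from which every run needs $\Omega(nL)$ iterations to divide the gap by $2^L$. In particular, Algorithms 1 and 2 with the parameters of [8] take $\Theta(nL)$ iterations from that point.*

The proof has a probabilistic part and an algebraic part. We write $\|\cdot\|_F$ for the Frobenius norm.

**Lemma 7** *Let $p,q=O(\log n)$, $m\ge\log^4n$ and $d=\lfloor m/2\rfloor$. Let $Q$ be a fixed $p\times q$ matrix with $\|Q\|_F\le1$, and let $\varepsilon\in(0,1]$ satisfy $\log(1/\varepsilon)=O(m/\log^3n)$. Take a standard Gaussian $p\times m$ matrix $\Gamma$ and $m-q+d$ standard Gaussian vectors in $\mathbb R^m$, all independent.*

*With probability tending to 1, there is an $m\times q$ matrix $Y$ whose columns are orthonormal and orthogonal to $m-q$ of the vectors, and which satisfies $\|\Gamma Y-Q\|_F\le\varepsilon$.*

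**Proof.** Arrange $2d$ of the vectors in $d$ pairs. For $\alpha\in\{0,1\}^d$, select one vector from each pair according to $\alpha$, together with all $m-q-d$ unpaired vectors. Let $Y_\alpha$ be a uniformly random orthonormal basis of the orthogonal complement of the selected vectors. Given the vectors, these bases are chosen independently of each other and of $\Gamma$.

Let $E_\alpha$ be the event $\|\Gamma Y_\alpha-Q\|_F\le\varepsilon$. Given all the bases, $\Gamma Y_\alpha$ is a standard Gaussian matrix, so $E_\alpha$ has a fixed conditional probability $P_0$. The ball defining $E_\alpha$ contains a cube of side $\varepsilon/\sqrt{pq}$ and lies within distance 2 of the origin. Hence

$$\log(1/P_0)=O\big(pq\log(2pq/\varepsilon)\big)=o(m).\tag{16}$$

By Hoeffding's inequality, all but a fraction $\exp(-d/8)$ of the pairs $(\alpha,\alpha')$ differ in at least $d/4$ places. Fix such a pair, and condition on the vectors selected by both. Then $Y_\alpha$ and $Y_{\alpha'}$ are independent uniform frames in a space of dimension $N\ge d/4$.

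Put $M=Y_\alpha^TY_{\alpha'}$. For fixed unit vectors $f$ and $f'$, the number $f^TMf'$ is distributed as one coordinate of a uniform unit vector in $\mathbb R^N$. Such a coordinate exceeds $1/4$ with probability at most $\exp(-N/32)$. Its even moments are at most those of a normal variable with mean 0 and variance $1/N$.

The unit sphere of $\mathbb R^q$ has a $1/4$-net of at most $9^q$ points, and $\|M\|$ is at most twice the maximum of $f^TMf'$ over this net. Thus

$$\Pr(\|M\|>1/2)\le81^q\exp(-d/128).$$

Let $\lambda=p+\log n$, so that $\lambda q^2=o(N)$. By convexity and the moment bound,

$$\mathbb E\exp(\lambda\|M\|_F^2)\le\mathbb E\exp(\lambda q^2M_{11}^2)\le(1-2\lambda q^2/N)^{-1/2}=1+o(1).\tag{17}$$

Now condition on the bases, and suppose that $\|M\|\le1/2$. The rows of $(\Gamma Y_\alpha,\Gamma Y_{\alpha'})$ are independent normal vectors with covariance

$$\Sigma=\begin{pmatrix}I&M\\M^T&I\end{pmatrix}.$$

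Here $\det\Sigma\ge\exp(-2\|M\|_F^2)$ and $\Sigma^{-1}\succeq(1-\|M\|)I$. On $E_\alpha\cap E_{\alpha'}$ both matrices have Frobenius norm at most 2. On that event, the ratio of their joint density to the standard Gaussian density is therefore at most

$$\exp\big(p\|M\|_F^2+4\|M\|\big)\le\exp\big(\lambda\|M\|_F^2+4/\log n\big).$$

If $\|M\|>1/2$, or if $\alpha$ and $\alpha'$ differ in fewer than $d/4$ places, we simply bound the conditional probability of $E_\alpha\cap E_{\alpha'}$ by $P_0$.

Let $Z$ count the events $E_\alpha$ that occur. By (16) and (17),

$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le1+o(1)+\frac{\exp(-d/8)+81^q\exp(-d/128)}{P_0}=1+o(1).$$

Hence $\Pr(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\to1$. ∎

**Lemma 8** *Assume the hypotheses of Theorem 6, with $m\le n/2$, and let $W$ be given by Theorem 2. With probability tending to 1, after a permutation of the columns of $A$, there are a positive diagonal matrix $D$ and a set $B$ disjoint from $H\cup G$ such that*

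$$\mathrm{dist}\big(D\,\mathrm{row}(A),\,W\oplus\mathbb R^B\big)\le2^{-L}n^{-3}.$$

**Proof.** Let $p=|H|$ and $q=\dim W$. Choose an orthonormal basis $z^1,\dots,z^q$ of $W$ such that $z^2,\dots,z^q$ vanish on $G$ and $z^1$ equals a constant $\kappa\in(0,1]$ there. Put

$$\omega=2^{-L}n^{-5}/4,\qquad Q=(\omega^2z^1_H,\ \omega z_H^2,\ \dots,\ \omega z_H^q).$$

Assign $p$ columns of $A$ to $H$. Apply Lemma 7 with $\Gamma=A_H^T$, with $\varepsilon=\omega^3$, and with $m-q+d$ further columns. This is allowed because $L+\log n\le2m/\log^3n$. We obtain $Y=(y^1,\dots,y^q)$ and a set $B$ of $m-q$ columns with $A_B^TY=0$.

At least $n/4-p$ columns $a_j$ have not been used, and they are independent of $Y$. Each satisfies $a_j^Ty^1\ge1/2$ with probability greater than $0.3$. So, with probability tending to 1, we can assign $\lceil n/20\rceil$ such columns to $G$, and also $\|A\|_F\le n$.

Define the diagonal entries of $D$ on $H\cup G$ by

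$$D_{jj}=1\quad(j\in H),\qquad D_{jj}=\frac{\kappa\omega^2}{a_j^Ty^1}\le2\omega^2\quad(j\in G).$$

Consider the vectors $\hat z^1=DA^Ty^1/\omega^2$ and $\hat z^l=DA^Ty^l/\omega$ for $l\ge2$. They lie in $D\,\mathrm{row}(A)$, and they compare with $z^1,\dots,z^q$ as follows.

- On $H$, each $\hat z^l$ is within $\omega$ of $z^l$.
- On $G$, $\hat z^1$ equals $z^1$, and the other $\hat z^l$ have norm at most $2\omega\|A\|_F\le2n\omega$.
- On $B$ they vanish, whatever the entries of $D$ are there.
- On the remaining indices we take $D_{jj}$ so small that each $\hat z^l$ has norm at most $\omega$.

Thus $\|\hat z^l-z^l\|\le4n\omega$ for all $l$.

Almost surely $A_B$ has independent columns. So for each $j\in B$ some vector of $\mathrm{row}(A)$ agrees with $e_j$ on $B$. Multiply this vector by $D/D_{jj}$. If $D_{jj}$ is large enough, the result is within $\omega$ of $e_j$.

Hence every vector of an orthonormal basis of $V_0=W\oplus\mathbb R^B$ is within $4n\omega$ of $V=D\,\mathrm{row}(A)$. Both spaces have dimension $m$, so

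$$\mathrm{dist}(V,V_0)=\|(I-\Pi_V)\Pi_{V_0}\|\le4n\omega\sqrt m\le2^{-L}n^{-3}.\qquad∎$$

**Proof of Theorem 6.** For $m\le n/2$, combine Lemma 8, Theorem 2 and (3).

For $m>n/2$, the null space of $A$ has the same distribution as the row space of a Gaussian $(n-m)\times n$ matrix. So Lemma 8 gives a scaling $V$ of the null space to which Theorem 2 applies. Then $V^\perp$ is a scaling of $\mathrm{row}(A)$, and exchanging $x$ and $s$ identifies the runs on $\mathrm{LP}(V^\perp)$ with those on $\mathrm{LP}(V)$.

The upper bounds are those of [8]. ∎

The anticipated bound of [8] supposes that the estimate in its Theorem 2 holds at a fixed fraction of the iterations. Each such iteration of Algorithm 1 multiplies the gap by $1-\Omega(1/\log n)$. On the instances above, that estimate therefore holds at only an $O(\log(n)/n)$ fraction of the iterations.

## 5 A lower bound for every connected matrix

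Call $A$ *connected* if its null space is not a direct sum of subspaces of $\mathbb R^I$ and $\mathbb R^{I'}$ for any partition of the indices into nonempty sets $I$ and $I'$. Equivalently, the column matroid of $A$ is connected. No randomness is used in this section.

**Theorem 9** *Fix $\beta,\gamma\in(0,1)$, and let $\mathcal N$ be $\mathcal N_\infty(\beta)$ or $\mathcal N_\infty^-(\beta)$. For every connected $A$ there are $b$, $c$ and a point on the central path from which Algorithm 1 needs $\Omega(\sqrt n)$ iterations to halve the gap.*

We use the following known fact. If $U$ is the null space of a connected matrix with $n\ge2$, then there are signs $\epsilon_1,\dots,\epsilon_{n-1}$ for which

$$R=\{u\in U:u_n=1,\ \epsilon_iu_i>0\text{ for all }i<n\}$$

is nonempty and bounded. Indeed, the number of such regions is the beta invariant of the matroid (Zaslavsky [12]), and this invariant is positive for a connected matroid (Crapo [4]).

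The next lemma says, in effect, that the extremal example following Lemma 1 of [8] occurs inside every connected matrix. We write $e_I=\sum_{i\in I}e_i$.

**Lemma 10** *Let $U$ be the null space of a connected matrix. There are a set $I\subset\{1,\dots,n-1\}$ of size $\nu\ge(n-1)/2$, a sign $\epsilon$, and a limit $U_0$ of positive diagonal scalings of $U$ such that*

$$e_I+\epsilon\sqrt\nu\,e_n\in U_0,\qquad e_I-\epsilon\sqrt\nu\,e_n\in U_0^\perp.\tag{18}$$

*Moreover, each $e_i$ with $i\notin I\cup\{n\}$ lies in $U_0$ or in $U_0^\perp$.*

**Proof.** Let $\epsilon$ be a most frequent sign in the definition of $R$, and let $I=\{i:\epsilon_i=\epsilon\}$. Let $u$ maximize $\sum_{i\in I}\log|u_i|$ over the closure of $R$. The optimality conditions give $v\in U^\perp$ with $u_iv_i=1$ for $i\in I$ and $u_iv_i=0$ for the other $i<n$. Orthogonality gives $u_nv_n=-\nu$.

Multiply both vectors by $\epsilon$. After a suitable scaling $(U,u,v)\mapsto(DU,Du,D^{-1}v)$, they agree on $I\cup\{n\}$ with the two vectors in (18).

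Treat the remaining indices one at a time. If $v_i=0$, scale the $i$th coordinate of $U$ by a factor tending to 0. When $e_i\in U$, the subspace does not change. Otherwise it converges to its projection on $e_i^\perp$. In both cases the limit contains $u-u_ie_i$, is orthogonal to $v$, and either contains $e_i$ or is orthogonal to it.

If $v_i\ne0$, then $u_i=0$, and we do the same with $U^\perp$. Indices already treated keep their property. ∎

We shall also use a simple bound. At any point of $\mathcal N^-_\infty(\beta)$, the vectors $(S/X)^{1/2}\Delta x$ and $(X/S)^{1/2}\Delta s$ are orthogonal. Their sum has squared norm $\sum_j(\gamma\mu-w_j)^2/w_j=O(n\mu)$. Therefore

$$\|X^{-1}\Delta x\|+\|S^{-1}\Delta s\|=O(\sqrt n).\tag{19}$$

**Proof of Theorem 9.** Choose a scaling $U$ of the null space with $\mathrm{dist}(U,U_0)\le1/n$. Run Algorithm 1 on $\mathrm{LP}(U^\perp)$ from $(e,e)$.

The first direction is $\Delta x=-(1-\gamma)\Pi_Ue$, $\Delta s=-(1-\gamma)\Pi_{U^\perp}e$. By Lemma 10, $\Pi_{U_0}e$ has last component $(1+\epsilon\sqrt\nu)/2$, and its other components lie in $[0,1]$. So $\Delta x_n\Delta s_n=-\Theta(n)$, while $\Delta x_i\Delta s_i=O(1)$ for $i<n$.

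By (2), $\theta_0=O(1/\sqrt n)$, and for such steps $w_i(\theta)-\mu(\theta)=O(1/n)$ for $i<n$. Only the lower bound on $w_n$ can stop the step. Hence $w_n^1=(1-\beta)\mu^1$.

Let $K$ be the least index with $\theta_1+\dots+\theta_K\ge1/\sqrt n$. If there is none, the gap is never halved. Consider an iterate $k$ with $1\le k\le K$. The preceding steps sum to $O(1/\sqrt n)$, so $\mu^k=1-O(1/\sqrt n)>1/2$.

By (19), all components of this and the earlier iterates are $O(1)$. They are also $\Omega(1)$, because $w_j\ge(1-\beta)/2$. Hence the directions have norm $O(\sqrt n)$, and $\|x^k-e\|+\|s^k-e\|=O(1)$. Summing the first equation of (1) over $I$ now gives

$$e_I^T(\Delta x+\Delta s)=-(1-\gamma)\nu+O(\sqrt n).$$

On the other hand, (18) and $\mathrm{dist}(U,U_0)\le1/n$ give

$$e_I^T(\Delta x+\Delta s)=\epsilon\sqrt\nu\,(\Delta x_n-\Delta s_n)+O(1).$$

Thus $|\Delta x_n-\Delta s_n|=\Omega(\sqrt n)$. Since $s_n\Delta x_n+x_n\Delta s_n=O(1)$, it follows that $\Delta x_n\Delta s_n\le-\kappa n$ for a constant $\kappa>0$.

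Put $z_k=w_n^k-(1-\beta)\mu^k\ge0$. Then $z_1=0$, and (5) gives $z_{k+1}\le z_k+\theta_k-\kappa n\theta_k^2$ for $1\le k\le K$. Summing, and using the Cauchy–Schwarz inequality,

$$\sum_{k=1}^K\theta_k\ge\kappa n\sum_{k=1}^K\theta_k^2\ge\frac{\kappa n}{K}\Big(\sum_{k=1}^K\theta_k\Big)^2.$$

Therefore $K\ge\kappa\sqrt n$. ∎

Connectedness alone cannot give the conclusion of Theorem 6, as the connected matrix $e^T$ shows.

**Theorem 11** *Let $A=e^T$, $\mathcal N=\mathcal N_\infty(\beta)$ and $\gamma=1-\beta$. For all $b$ and $c$ and every starting point in $\mathcal N$, Algorithm 1 divides the gap by $2^L$ in $O(\sqrt n\,(L+\log n))$ iterations.*

**Proof.** Here $\Delta s=-\Delta y\,e$, so the same component of $s$, say $s_1$, is smallest throughout. From (1) and $w_j\ge\gamma\mu$,

$$\Delta y=\frac{\sum_j(w_j-\gamma\mu)/s_j}{\sum_jx_j/s_j}\ge0.$$

Put $z=\Delta y/s_1$, which is $O(\sqrt n)$ by (19). For every $j$ we have $|\Delta s_j|/s_j\le z$ and $|\Delta x_j|/x_j\le1+z$.

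Lemma 6 of [8] states that the step is at least $\min\{1,\beta\gamma\mu/\max_j|\Delta x_j\Delta s_j|\}$. So $\theta_k\ge\beta\gamma/(2(1+z_k)^2)$, and hence

$$\theta_k+\sqrt n\,\theta_kz_k=\Omega(1).\tag{20}$$

Suppose that $\mu^K>2^{-L}\mu^0$. Then $\sum_{k<K}\theta_k=O(L)$ by (2). Since $e^Tx=b$, every iterate satisfies $(1-\beta)\mu\le bs_1\le n\mu$. As $s_1^{k+1}=(1-\theta_kz_k)s_1^k$, we obtain

$$\sum_{k<K}\theta_kz_k\le\log(s_1^0/s_1^K)=O(L+\log n).$$

Summing (20) over $k<K$ completes the proof. ∎

For this version of Algorithm 1, the worst case for one halving of the gap is thus of order $\sqrt n$, up to a logarithm, for the best connected matrix. It is of order $n$ for most matrices in the range of Theorem 6. We do not know how far the restrictions on $\bar m$ and $L$ in that theorem can be relaxed. Our lower bounds choose $b$ and $c$ after $A$, and make no claim about average behavior when these vectors are random too.
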